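\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Md}{M^{\mathrm{det}}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\SOA}{SOA}

\title{Tight Mistake Bounds for Online Multiclass Classification\\ with Delayed Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online multiclass classification in which the learner is told only whether its prediction was correct, and is told up to $d$ rounds late. For a class with $k$ labels and Littlestone dimension $L$, the optimal mistake bound $M_0$ under immediate bandit feedback is $O(kL)$, and the optimal bound under delayed full feedback is $\Theta(dL)$. When both restrictions are present, the best available horizon-free guarantee is the product $(d+1)M_0=O(kdL)$. We determine how the two costs combine. First, we show that for every class, even with infinitely many labels, the optimal mistake bound equals the sum $M_0+dL$ up to a factor $O(\log d/\log\log d)$. Second, we show that this factor is necessary, for both deterministic and randomized learners. Together, these results give the worst-case randomized mistake bound for all $k$ and $d$, namely $\Theta\big(L\big(k+d+\frac{d\log k}{\log(2+(d/k)\log k)}\big)\big)$. Finally, for linear classification with arbitrary labels, we give an efficient algorithm that improves the surrogate regret from $O(\sqrt{(k+d)T})$ to $O(\sqrt{kT}+d)$.
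\end{abstract}

\section{Introduction}

The mistake bound model \citep{littlestone88} is one of the basic models of online learning. An adversary selects a target $h$ from a known class $\Hc$ of functions with $k$ possible labels. In each round $t$ it presents an instance $x_t$, and the learner predicts a label $\hat y_t$. The learner wants to keep
\begin{equation}\label{eq:mistakes}
\E\Big[\sum_{t=1}^T\one\{\hat y_t\ne h(x_t)\}\Big]
\end{equation}
bounded independently of the horizon $T$. If $h(x_t)$ is revealed after each round, the best possible bound is of the order of the Littlestone dimension $L$ of $\Hc$ \citep{littlestone88,daniely15}.

In applications such as recommendation, the feedback is weaker in two ways. The first is \emph{bandit feedback}: the learner finds out only whether $\hat y_t$ was correct \citep{kakade08}. Write $M_0$ for the optimal mistake bound in this case. A long line of work \citep{auer99,daniely13,long20,filmus24} has shown that the largest possible ratio $M_0/L$, known as the price of bandit feedback, is $\Theta(k)$. The second is \emph{delay}: the feedback arrives up to $d$ rounds late. With full labels, the optimal bound then becomes $\Theta(dL)$ \citep{weinberger02,mesterharm05}.

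Much less is known about the optimal bound $M_d$ under both restrictions. Running $d+1$ copies of a bandit learner in turn gives $M_d\le(d+1)M_0=O(kdL)$ \citep{weinberger02,joulani13}. To our knowledge, this is the only general guarantee that is independent of $T$. The lower bounds inherited from the two separate problems give only $\Omega(M_0+dL)$. For several bandit problems, the costs of delay and of bandit feedback are known to add in the regret \citep{cesabianchi19,zimmert20,levy25}. Those bounds grow with $T$, however, and do not yield mistake bounds. This leaves open whether the two costs multiply or add in the mistake bound model.

We show that they add up to a factor of order $\log d/\log\log d$, and that no smaller factor is possible. Table~\ref{tab:results} lists the resulting bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Source & Bound\\
\midrule
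every class & $d+1$ copies \citep{joulani13} & $(d+1)M_0$\\
every class & \textbf{Corollary \ref{cor:gap}} (tight factor) & $O\big(\frac{\log d}{\log\log d}(M_0+dL)\big)$\\
\midrule
worst class & $d+1$ copies of \citet{filmus24} & $O(kdL)$\\
worst class & \textbf{Corollary \ref{cor:price}} & $\Theta\big(L\big(k+d+\frac{d\log k}{\log(2+(d/k)\log k)}\big)\big)$\\
\midrule
linear & \citet{shibukawa25} & $O(\sqrt{(k+d)T})$\\
linear & \textbf{Theorem \ref{thm:linear}} & $O(\sqrt{kT}+d)$\\
\bottomrule
\end{tabular}
\caption{Classification with delayed bandit feedback. The first four rows are mistake bounds. The last two are surrogate regret bounds against comparators of bounded norm.}
\label{tab:results}
\end{table}

Our algorithm, blocked speculative probing (BSP), converts any learner for immediate bandit feedback into one for delayed feedback. During a block of $d$ rounds, it mostly follows a fixed full-information predictor. On a small fraction of the rounds where that predictor is suspected to be wrong, it consults a copy of the bandit learner, and tells the copy that all its pending predictions were wrong. If they were wrong, the bandit learner has spent part of its mistake budget. If one was right, then either a label has been found that lowers the Littlestone dimension, or the suspicion has been refuted. Thus the delay multiplies the number of these last two events, rather than the number of bandit mistakes.

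Our lower bound uses a class in which the labels along a hidden path of a tree are evaluations of a hidden linear function. Any two of these labels identify the target. An undelayed learner starts guessing only when it knows that the instance lies on the path. A delayed learner has to guess before it knows, and so wastes most of its guesses.

Our contributions are as follows.
\begin{itemize}
\item We characterize $M_d$ for every class up to a factor $O(\log d/\log\log d)$, and prove that this is exactly the largest possible gap between $M_d$ and $M_0+dL$.
\item We determine the price of delayed bandit feedback for randomized learners up to universal constants, for all $k$ and $d$.
\item For efficient linear classification with arbitrary labels, we reduce the cost of delay to an additive term that does not depend on $T$.
\end{itemize}

\section{Related Work}

We review work on bandit classification and on delays, and identify the techniques that we borrow.

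\subsection{Classification with Bandit Feedback}

For deterministic learners, the price of bandit feedback is $O(k\log k)$ \citep{auer99,daniely13}, and this is tight \citep{long20,geneson21}. \citet{filmus24} prove that it is $\Theta(k)$ for randomized learners. \citet{daniely15} characterize the deterministic mistake bound by the bandit Littlestone dimension, and \citet{raman24} study unbounded label sets.

We use three ideas from this literature. The weighted pool of full-information learners, in which a refuted learner is split according to the possible true labels, is due to \citet{auer99}. Linear functions over a finite field serve as a hard class in \citet{long20}. Our label lists rely on the observation that a bandit mistake bound limits the number of plausible labels of one instance \citep{raman24}.

For linear classifiers, \citet{hoeven20} and \citet{hoeven21} use the gap between the surrogate loss and the zero-one loss to obtain surrogate regret of order $\sqrt T$. \citet{shibukawa25} extend this approach to structured prediction and to delays, and obtain $O(\sqrt{(k+d)T})$ with delayed bandit feedback.

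\subsection{Learning with Delayed Feedback}

\citet{weinberger02} introduce the reduction that runs $d+1$ copies of a learner, and \citet{joulani13} extend it to partial feedback. \citet{mesterharm05} studies mistake bounds with delayed labels. Additive regret bounds are known for multi-armed bandits \citep{cesabianchi19,zimmert20} and for contextual bandits with finitely many policies \citep{levy25}.

\citet{wan24} and \citet{yang25} separate the cost of delay from that of bandit feedback in convex and nonsubmodular optimization, respectively. They freeze the decision during a block and update only from blocks whose feedback is complete. BSP uses this blocking update. \citet{ryabchenko26} obtain a separation in terms of the total delay for convex losses. The principle behind these three results, that delay should multiply the mean of a gradient estimator and not its variance, is also used in Theorem~\ref{thm:linear}. Replacing pending feedback by a fixed fictitious value is known in batch Bayesian optimization as the constant liar heuristic \citep{ginsbourger10}.

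\section{Preliminary}

This section fixes the notation, defines the game, and states the known bounds that we need.

\subsection{Definitions}

Let $\X$ be a set of instances, let $\Y$ be a countable set of $k\in\{2,3,\dots,\infty\}$ labels, and let $\Hc\subseteq\Y^{\X}$ be nonempty. We write $[n]=\{1,\dots,n\}$. For $W\subseteq\Hc$, let $W_{x\to y}=\{h\in W:h(x)=y\}$.

\begin{definition}
Consider a complete binary tree in which each internal node carries an instance and its two outgoing edges carry distinct labels. The tree is \emph{shattered} by $W$ if every root-to-leaf path agrees with some $h\in W$. The \emph{Littlestone dimension} $\Ldim(W)$ is the largest depth of a shattered tree, with $\Ldim(\emptyset)=-1$. We write $L=\Ldim(\Hc)$ and assume $L<\infty$.
\end{definition}

\begin{definition}
The \emph{standard optimal algorithm} predicts the label $\SOA_W(x)$ that maximizes $\Ldim(W_{x\to y})$ over $y\in\Y$, with ties broken by a fixed rule.
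\end{definition}

If two labels both preserved the dimension of a nonempty $W$, their trees could be joined into a deeper one. Hence, for nonempty $W$,
\begin{equation}\label{eq:soa}
y\ne\SOA_W(x)\quad\Longrightarrow\quad\Ldim(W_{x\to y})<\Ldim(W).
\end{equation}
The dimension $L$ equals the optimal deterministic mistake bound with immediate full feedback \citep{littlestone88,daniely15}.

\subsection{Problem Setup}

The adversary fixes a target $h\in\Hc$ and a horizon $T$, and reveals neither. In round $t$ it chooses $x_t$, possibly depending on all earlier predictions, and the learner predicts $\hat y_t$. The bit $o_t=\one\{\hat y_t=h(x_t)\}$ is delivered, with its time stamp, at the end of round $t+d_t$. The delays $d_t\in\{0,\dots,d\}$ are arbitrary, and the learner knows $d$.

Let $M_d=M_d(\Hc)$ be the infimum over randomized learners of the supremum of \eqref{eq:mistakes} over adversaries. Let $\Md_d$ be the same quantity for deterministic learners. Allowing the adversary to randomize does not change these values.

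\subsection{Known Bounds}

The first lemma is standard, and we recall its proof in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
For every class, $\max\{M_0,(d+1)L/2\}\le M_d\le(d+1)M_0$. The same holds with $\Md$ in place of $M$.
\end{lemma}

\begin{lemma}[\citealp{filmus24}]\label{lem:filmus}
There is a universal constant $C$ such that $M_0\le CkL$ for every class with $k<\infty$ labels.
\end{lemma}

\citet{filmus24} prove Lemma~\ref{lem:filmus} against adaptive adversaries that need not fix the target in advance, which includes ours. We use it only in Corollary~\ref{cor:price}.

\section{Main Results}

We begin with BSP and its guarantee. We then give the lower bound and combine the two into tight rates. The last subsection treats linear classifiers. All proofs are in the appendix.

\subsection{An Upper Bound for Every Class}

Let $\A$ be a learner for the undelayed game with mistake bound $V$. A \emph{history} $\pi$ is a finite sequence of triples (instance, prediction, bit). We write $\A(\pi,x)$ for the conditional law of the prediction of $\A$ on $x$ given $\pi$, defined arbitrarily if $\pi$ has probability zero. Drawing each prediction from this law with fresh randomness does not change the distribution of the game. A copy of $\A$ is therefore specified by its history alone.

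BSP has an integer parameter $b\ge4$. If $d<b^3$, it runs $d+1$ copies of $\A$ in turn. Otherwise it divides time into blocks of $d$ rounds and makes two independent runs of Algorithm~\ref{alg:bsp}, one on the odd blocks and one on the even blocks. Each run receives all the bits of a block before its next block starts.

Between blocks, a run stores three objects:
\begin{itemize}
\item a class $W\subseteq\Hc$, which defines the default predictor $f=\SOA_W$;
\item a \emph{committed history} $\pi$ of $\A$, all of whose bits are true;
\item a finite pool of \emph{experts}, where expert $e$ has a class $W_e$, a history $\rho_e$ of $\A$, and a weight $\omega_e$, and predicts with $f_e=\SOA_{W_e}$.
\end{itemize}
A set of experts is \emph{heavy} if it holds more than a $1/b$ fraction of the weight of the pool, and \emph{light} otherwise.

The experts forecast where $f$ errs. During a block, they are grouped into cells according to their forecasts so far, and each heavy cell occupies a \emph{slot} with its own copy of $\A$. A slot \emph{flags} a round when the part of its cell that agrees with $f$ is light. About once in $b^3$ flagged rounds, the slot \emph{probes}, which means that its copy makes the prediction. Lemma~\ref{lem:slots} shows that $b$ slots are always enough.

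\begin{algorithm}[t]
\caption{BSP (one run)}\label{alg:bsp}
\begin{algorithmic}[1]
\REQUIRE Undelayed learner $\A$, integer $b\ge4$
\STATE Set $W=\Hc$ and $\pi=\emptyset$. Create one expert with $(W_e,\rho_e,\omega_e)=(\Hc,\emptyset,1)$
\FOR{each block of this run}
\STATE Set $f=\SOA_W$. For all $j\in[b]$, set $\pi_j=\pi$ and $c_j=b^3$, and mark slot $j$ as unused
\STATE Open slot $1$, with the whole pool as its cell $C_1$
\FOR{each round $t$ of the block}
\STATE For each open slot $j$, let $C_j^+=\{e\in C_j:f_e(x_t)=f(x_t)\}$ and $C_j^-=C_j\setminus C_j^+$. Slot $j$ flags the round if $C_j^+$ is light
\IF{some flagging slot $j$ has $c_j=b^3$ (take the smallest such $j$)}
\STATE \emph{Probe:} predict $\hat y_t\sim\A(\pi_j,x_t)$, append $(x_t,\hat y_t,0)$ to $\pi_j$, and set $c_j=0$
\ELSE
\STATE \emph{Default round:} predict $\hat y_t=f(x_t)$, and add $1$ to $c_j$ for every flagging slot $j$
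\FOR{each slot $j$ that was open at the start of the round}
\STATE If $C_j^+$ and $C_j^-$ are both heavy, set $C_j=C_j^+$ and open an unused slot with cell $C_j^-$
\STATE If exactly one is heavy, it becomes $C_j$. If neither is, close slot $j$ for this block
\ENDFOR
\ENDIF
\ENDFOR
\STATE When all the bits of the block have arrived, apply (U1), (U2) and (U3)
\ENDFOR
\end{algorithmic}
\end{algorithm}

The updates at the end of a block are the following.
\begin{enumerate}
\item[(U1)] A \emph{discovery} is a round with $o_t=1$ and $\hat y_t\ne f(x_t)$. If there is one, replace $W$ by $W_{x_t\to\hat y_t}$ for the first such $t$.

\item[(U2)] Let $N_j$ be the number of probes of slot $j$ before its first correct probe, or the number of all its probes if none is correct. If slot $j$ has a correct probe, change the bit of the first one to $1$ and delete all later entries of $\pi_j$. Then set $\pi=\pi_J$, where $J$ is uniform on $[b]$. In the deterministic version, where $\A$ is deterministic, take $J\in\arg\max_jN_j$ instead.

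\item[(U3)] Expert $e$ is \emph{refuted} if $\one\{f_e(x_t)=\hat y_t\}\ne o_t$ in some round of the block. Let $x$ be the instance of the first such round. Replace $e$ by $Q=\min\{k,d^2\}$ children, each of weight $\omega_e/(Qb)$.
\begin{itemize}
\item If $k\le d^2$, there is one child for each $y\in\Y$, with class $(W_e)_{x\to y}$ and history $\rho_e$.
\item If $k>d^2$, let $n=d^2-1$. Starting from $\rho_e$, simulate $\A$ on $n$ repetitions of $x$, always answering $0$, and let $z_1,\dots,z_n$ be its predictions. Child $i\le n$ has class $(W_e)_{x\to z_i}$, and its history is $\rho_e$ followed by $(x,z_1,0),\dots,(x,z_{i-1},0),(x,z_i,1)$. Child $n+1$ has class $W_e$, and its history is $\rho_e$ followed by $(x,z_1,0),\dots,(x,z_n,0)$.
\end{itemize}
\end{enumerate}
The simulation in (U3) is internal and uses no rounds of the game. It replaces the label set by a short list, which is why the guarantee remains finite for infinite $k$.

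\begin{theorem}\label{thm:upper}
For every class, every $d\ge1$ and every integer $b\ge4$, BSP yields
\[
M_d\le3b^4M_0+12\,dL\Big(1+\frac{\ln\min\{k,d\}}{\ln b}\Big).
\]
The same inequality holds with $\Md$ in place of $M$.
\end{theorem}

\begin{remark}
With $b=4$, the bound is $O(M_0+dL\log(1+\min\{k,d\}))$, so the delay no longer multiplies $M_0$. A larger $b$ reduces the second term at the expense of the first. This freedom is needed for the tight rates below.
\end{remark}

\subsection{A Lower Bound and Tight Rates}

The logarithmic factor in Theorem~\ref{thm:upper} comes from the weights of the experts, but it is inherent in the problem. Let $q$ be a prime, let $a\ge2$ be even, and let $D\ge1$ satisfy $a^D\le q$. Fix an injection $\phi:[a]^D\to\F_q$. The instances are the strings $v$ over $[a]$ of length $|v|\in[D]$. For $u\in[a]^D$ and $c\in\F_q$, define
\begin{equation}\label{eq:class}
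h_{u,c}(v)=\begin{cases}c+|v|\,\phi(u)\in\F_q&\text{if $v$ is a prefix of $u$,}\\ \bot&\text{otherwise.}\end{cases}
\end{equation}
The adversary walks down the path $u$ and shows candidates for the next node one at a time, for $d$ rounds each. A learner that always predicts $\bot$ pays about $d$ per level. A learner that tries to find a label needs about $q$ guesses on the path, and for each of them it wastes about $a$ guesses off the path. The next theorem shows that no learner beats both options by more than a constant factor.

\begin{theorem}\label{thm:lower}
Let $q,a,D$ be as above, let $k\ge q+1$, and let $\ell\ge1$. There is a finite class with $k$ labels such that $L\le2\ell$, $M_0\le3q\ell$, $\Md_0\le Dq\ell$ and, for every $d\ge1$,
\[
M_d\ge\frac{\ell}{128}\min\{aq,\;Dd\}.
\]
The lower bound holds for an adversary that fixes all instances in advance.
\end{theorem}

Choosing the parameters in Theorems~\ref{thm:upper} and~\ref{thm:lower} gives two tight statements.

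\begin{corollary}\label{cor:gap}
Let $d\ge16$. Every class satisfies
\[
\tfrac13(M_0+dL)\le M_d\le O\Big(\frac{\ln d}{\ln\ln d}\Big)(M_0+dL),
\]
and some finite class with $L\ge1$ attains the upper bound up to a universal constant. Both statements also hold with $\Md$ in place of $M$.
\end{corollary}

\begin{corollary}\label{cor:price}
Let $2\le k<\infty$, $d\ge1$ and $L\ge2$. The supremum of $M_d$ over classes with $k$ labels and Littlestone dimension at most $L$ is
\[
\Theta\left(L\Big(k+d+\frac{d\ln k}{\ln\big(2+\frac dk\ln k\big)}\Big)\right),
\]
with universal constants.
\end{corollary}

\begin{example}
If $d\le k/\ln k$, the worst-case bound is $\Theta(kL)$, as if there were no delay. If $d\ge k^{1+\epsilon}$ for a fixed $\epsilon>0$, every class has $M_d=\Theta(dL)$, as if the full labels were revealed. If $d=k$, each restriction alone costs $O(kL)$, but together they cost $\Theta(kL\ln k/\ln\ln k)$ in the worst case. The product bound in this last case is $O(k^2L)$.
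\end{example}

\subsection{Efficient Linear Classification}

BSP assumes a perfect target and is not computationally efficient. For linear classifiers, the cost of delay can be separated without either limitation. Suppose that the examples $(x_t,y_t)\in\mathbb R^p\times[k]$, with $\|x_t\|_2\le1$, and the delays $d_t\le d$ are arbitrary but fixed in advance. For $U\in\mathbb R^{k\times p}$, let $S_t(U)=-\log_2\operatorname{softmax}(Ux_t)_{y_t}$ be the logistic loss.

Delayed softmax descent (DSD) draws $\hat y_t$ from $p_t=(1-\gamma)\operatorname{softmax}(U_tx_t)+\gamma/k$, where
\[
U_t=-\eta\sum_{s:\,s+d_s<t}\hat G_s,\qquad
\hat G_s=\frac{\one\{\hat y_s=y_s\}}{p_s(y_s)}\nabla S_s(U_s).
\]
The estimator $\hat G_s$ can be computed from the bandit feedback, because it vanishes unless $y_s=\hat y_s$.

\begin{theorem}\label{thm:linear}
Let $B>0$, $\gamma=\min\{1,B\sqrt{k/T}\}$ and $\eta=1/(5k/\gamma+10d)$. For every $U$ with Frobenius norm at most $B$, DSD satisfies
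\[
\E\Big[\sum_{t=1}^T\one\{\hat y_t\ne y_t\}\Big]-\sum_{t=1}^TS_t(U)\le\tfrac72B\sqrt{kT}+5dB^2.
\]
\end{theorem}

\begin{remark}
For constant $B$, the delay term is $d$, in place of the $\sqrt{dT}$ of \citet{shibukawa25}. The undelayed rate $\sqrt{kT}$ is therefore preserved for $d=O(\sqrt{kT})$, and not only for $d=O(k)$.
\end{remark}

\section{Conclusion and Future Work}

We have determined how delay and bandit feedback interact in the mistake bound model. Their costs add up to a factor whose worst-case order is exactly $\log d/\log\log d$. The worst-case randomized mistake bound is now known up to constants for every number of labels and every delay.

Several questions remain. Our bounds use the maximum delay, and we do not know the tight rates in terms of the number of pending observations. Corollary~\ref{cor:price} holds whether the instances are chosen adaptively or in advance, but the upper bound in Corollary~\ref{cor:gap} compares with an undelayed learner that tolerates adaptive instances. Finally, the pool of BSP can be exponentially large, and it would be useful to identify classes for which the same guarantee can be attained efficiently.

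\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

Zero delays are allowed, so $M_d\ge M_0$ and $\Md_d\ge\Md_0$. Next, choose a uniformly random path in a shattered tree of depth $L$, and a target that agrees with it. Present each instance of the path $d+1$ times in a row, with all delays equal to $d$. All predictions on an instance are made before any of their bits arrive, so each is wrong with probability at least $1/2$. Thus $\Md_d\ge M_d\ge(d+1)L/2$.

For the upper bound, run $d+1$ independent copies of an undelayed learner in turn. Each copy receives its bit before it is used again.\qed

\section{Proof of Theorem \ref{thm:upper}}

We may assume $M_0<\infty$. Let $\A$ have mistake bound $V$. We prove the inequality with $V$ in place of $M_0$, and then let $V$ decrease to $M_0$, or to $\Md_0$ in the deterministic case. If $d<b^3$, the $d+1$ copies make at most $b^3V$ mistakes in expectation. From now on, $d\ge b^3\ge64$.

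We analyze one run, and regard the other run as part of the adversary. Adding rounds cannot reduce the number of mistakes, so we may assume that the last block is complete. For the analysis, we apply the updates after that block too.

For a given block, let $N=\sum_{j\in[b]}N_j$, and let $s$ be the fraction of the weight held by the experts that are not refuted. The children of a refuted expert together have $1/b$ of its weight. Hence (U3) multiplies the total weight by $e^{-\Delta}$, where
\begin{equation}\label{eq:delta}
\Delta=-\ln\Big(s+\frac{1-s}b\Big)\ge0.
\end{equation}
We bound the mistakes of a block in terms of $N$ and $\Delta$, and then bound the sums of these two quantities over blocks.

\begin{lemma}\label{lem:slots}
The cells of the open slots are pairwise disjoint, and fewer than $b$ slots are opened in a block.
\end{lemma}

\begin{proof}
Associate with each slot opened so far the most recent cell that it has held, also if the slot is now closed. These sets are heavy. Each step replaces such a set by one or two disjoint subsets of it, so they stay pairwise disjoint. There are fewer than $b$ disjoint heavy sets.
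\end{proof}

\begin{lemma}\label{lem:block}
The number of mistakes in a block is at most
\[
d\cdot\one\{\text{the block has a discovery}\}+(b^3+1)N+\frac{3d\Delta}{\ln b}.
\]
\end{lemma}

\begin{proof}
A block has $d$ rounds, so the claim holds if there is a discovery. It also holds if $s\le1/b$, because then $\Delta\ge\ln(b/2)\ge\frac12\ln b$. Assume that there is no discovery and that the set $E$ of unrefuted experts is heavy.

By the definition of refutation, in every round with $\hat y_t=f(x_t)$ and for every $e\in E$,
\begin{equation}\label{eq:agree}
f_e(x_t)=f(x_t)\iff h(x_t)=f(x_t).
\end{equation}
Cells are split only in default rounds, so by \eqref{eq:agree} the set $E$ is never split. The part that contains $E$ is heavy and is therefore kept. Thus, at the start of each round, exactly one open slot has a cell containing $E$. Call it the \emph{true slot} of the round. The cell of a slot only shrinks, so the rounds in which a slot is true form an initial segment of the rounds in which it is open. We divide the mistakes into four types.

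\emph{Type 1: probes of the true slot.} Suppose that such a probe, made by slot $j$, were correct. There is no discovery, so $\hat y_t=f(x_t)=h(x_t)$, and \eqref{eq:agree} gives $E\subseteq C_j^+$. But $C_j^+$ is light, because slot $j$ flags the round. This is a contradiction. So the probes that slot $j$ makes while it is true are all wrong, and they are its first probes. There are at most $N_j$ of them. Type 1 accounts for at most $N$ mistakes.

\emph{Type 2: mistakes in default rounds that the true slot flags.} Each increases the counter of the true slot. A counter starts at $b^3$. It is never increased while it equals $b^3$, since a round that its slot flags would then be a probe. Every increase therefore follows a probe of the same slot, and each probe allows at most $b^3$ increases. A slot that is true now was also true at all its earlier probes. Hence type 2 accounts for at most $b^3N$ mistakes.

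\emph{Type 3: mistakes in default rounds that the true slot $j$ does not flag.} Here $C_j^+$ is heavy, and $C_j^-\supseteq E$ by \eqref{eq:agree}. So a new slot is opened. By Lemma~\ref{lem:slots}, there are fewer than $b$ such rounds.

\emph{Type 4: probes of a slot that is not true.} Two consecutive probes of a slot are separated by at least $b^3$ rounds. Hence there are at most $b(1+d/b^3)$ such probes.

Since $d\ge b^3$, types 3 and 4 together account for at most $2b+d/b^2\le3d/b^2$ mistakes. They occur only if a second slot is opened. In that case some heavy cell is disjoint from $E$, so $1-s>1/b$, and \eqref{eq:delta} gives
\[
\Delta\ge(1-s)\Big(1-\frac1b\Big)\ge\frac1{2b}.
\]
Therefore $3d/b^2\le6d\Delta/b\le3d\Delta/\ln b$.
\end{proof}

We single out one \emph{true expert} at all times. It is initially the only expert. If it is refuted at the instance $x$, its successor is the child for the label $h(x)$ when $k\le d^2$. When $k>d^2$, its successor is the first child $i$ with $z_i=h(x)$, or child $n+1$ if there is none. By induction, the true expert $e$ has $h\in W_e$, and all bits of $\rho_e$ are true.

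\begin{lemma}\label{lem:sim}
The final committed history contains at most $V$ mistakes in expectation. So does the history of the final true expert.
\end{lemma}

\begin{proof}
In the deterministic version, both are transcripts of $\A$ with true bits for the target $h$, and the claim is immediate.

In the randomized version, we build a randomized adversary for the undelayed game, with target $h$, whose transcript against $\A$ has the law of the history in question. This adversary simulates the entire delayed game. It obtains some of the draws from the real learner $\A$, by presenting the corresponding instance, and makes all other draws with its own coins. It can do so because it knows $h$ and the laws $\A(\cdot,\cdot)$.

For the committed history, the adversary draws $J$ at the start of each block. This does not change the joint law, because $J$ is not used until the block ends. It obtains from the real learner the probes of slot $J$, up to and including the first correct one. For the true expert, it obtains from the real learner the draws $z_1,z_2,\dots$ made whenever that expert is refuted, up to and including the first one equal to $h(x)$.

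In both cases, the adversary knows before each draw whether to obtain it from the real learner. When it does, the history used for the draw equals the transcript of the real learner so far. The simulation therefore has the correct law, and the history in question is the final transcript. The number of rounds is bounded, so the guarantee of $\A$ applies.
\end{proof}

\begin{lemma}\label{lem:sums}
At most $L$ blocks have a discovery. Moreover, with sums taken over blocks,
\[
\E\sum N\le bV,\qquad\E\sum\Delta\le\Big(L+\frac{2V}{d^2}\Big)\ln(Qb).
\]
\end{lemma}

\begin{proof}
Update (U1) keeps $h$ in $W$. By \eqref{eq:soa}, it lowers $\Ldim(W)$ after every block with a discovery. This proves the first claim.

Update (U2) adds exactly $N_J$ mistakes to the committed history. Given everything up to the end of the block, $N_J$ has mean $N/b$. In the deterministic version, $N_J\ge N/b$. The second claim now follows from Lemma~\ref{lem:sim}.

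Let $R$ be the number of times that the true expert is refuted. Its final weight is $(Qb)^{-R}$, and the total weight starts at $1$, so $\sum\Delta\le R\ln(Qb)$. A refutation of $e$ at $x$ implies $f_e(x)\ne h(x)$. If the successor has class $(W_e)_{x\to h(x)}$, the dimension drops by \eqref{eq:soa}, and this happens at most $L$ times. Otherwise the successor is child $n+1$, whose class is unchanged and whose history has $n\ge d^2/2$ new mistakes. By Lemma~\ref{lem:sim}, this happens at most $2V/d^2$ times in expectation. Thus $\E R\le L+2V/d^2$.
\end{proof}

Let $m=\min\{k,d\}$, so that $Q\le m^2$. By Lemmas~\ref{lem:block} and~\ref{lem:sums}, the expected number of mistakes of one run is at most
\[
dL+(b^4+b)V+3d\Big(L+\frac{2V}{d^2}\Big)\Big(1+\frac{2\ln m}{\ln b}\Big)
\le(b^4+b+1)V+dL\Big(4+\frac{6\ln m}{\ln b}\Big).
\]
Here we used $\frac6d\big(1+\frac{2\ln m}{\ln b}\big)\le\frac6d(1+\log_2d)\le1$ for $d\ge64$. Adding the two runs and using $2(b^4+b+1)\le3b^4$ proves the theorem.\qed

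\section{Proof of Theorem \ref{thm:lower}}

We first take $\ell=1$ and the class \eqref{eq:class}, with $\F_q\cup\{\bot\}$ identified with a subset of $\Y$. A \emph{guess} is a prediction other than $\bot$.

\paragraph{The undelayed bounds.}
We have $D<q$, so the lengths $1,\dots,D$ are distinct in $\F_q$. The labels of two different prefixes of $u$ therefore determine $c$ and $\phi(u)$, and hence the target. With full feedback, a learner that predicts $\bot$ on new instances and repeats known labels identifies the target after two mistakes. Thus $L\le2$.

With bandit feedback, predict $\bot$ on each instance until this is found to be wrong, which happens for at most $D$ instances. On such an instance, a deterministic learner tries the elements of $\F_q$ in order and keeps the correct one. This gives $\Md_0\le Dq$. A randomized learner instead guesses uniformly in $\F_q$ until it succeeds. Each of these guesses succeeds with probability $1/q$, and two successes identify the target. Thus $M_0\le D+2q\le3q$.

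\paragraph{The adversary.}
Draw $u$ and $c$ independently and uniformly, and let all delays equal $d$. For $i=1,\dots,D$ and then $j=1,\dots,\min\{u_i,a/2\}$, present the string $(u_1,\dots,u_{i-1},j)$ for $d$ consecutive rounds. We call these rounds \emph{phase} $(i,j)$. The phase is \emph{on the path} if $j=u_i$. All predictions of a phase are made before any bit of that phase arrives. We may fix the coins of the learner, so we assume that it is deterministic.

\paragraph{The null run.}
Consider the run on the same instances in which predictions of $\bot$ are answered truthfully and all guesses are answered with $0$. This \emph{null run} depends only on $u$. For a phase of the null run, let $g$ be its number of guesses, and let $G$ be the total number of guesses in earlier phases on the path. Call the phase \emph{early} if $G\le q/4$. Define the score of an early phase as
\[
\begin{cases}g&\text{if it is off the path,}\\ d&\text{if it is on the path and }g\le q/4,\\ 0&\text{otherwise,}\end{cases}
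\]
and let $Z$ be the total score of the early phases.

We claim that, given $u$, the real run makes at least $Z/2$ mistakes in expectation. The early phases form an initial segment of the run. An early phase on the path with $g>q/4$ is the last early phase and has score $0$, so we remove it from the segment. The remaining segment contains at most $q/2$ guesses on the path, and each is correct for at most one value of $c$. With probability at least $1/2$, none of them is correct. In that event all answers of the null run on the segment are true, so the two runs coincide there. Each phase of the segment then has $g$ mistakes if it is off the path and $d$ mistakes if it is on the path. This proves the claim.

\paragraph{The expected score.}
Condition on $u_1,\dots,u_{i-1}$ and on $u_i\ge j$, which is the event that phase $(i,j)$ occurs. This determines $g$ and $G$ for that phase. The phase is on the path with conditional probability $p=1/(a-j+1)$. Since $j\le a/2$, we have $1/a\le p\le\min\{1/2,2/a\}$. For an early phase we obtain
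\begin{align}
\E[\text{score}\mid u_1,\dots,u_{i-1},\,u_i\ge j]&\ge g/2\ge(a/4)\,pg,\label{eq:score1}\\
\E[\text{score}\mid u_1,\dots,u_{i-1},\,u_i\ge j]&\ge\min\{q/8,\;d/a\}.\label{eq:score2}
\end{align}
For \eqref{eq:score2}, we used the lower bound $g/2$ when $g>q/4$, and $pd$ otherwise.

Let $\mathcal E$ be the event that some phase is not early. On $\mathcal E$, the early phases contain more than $q/4$ guesses on the path. The quantity $pg$ is the conditional expected number of such guesses in one phase. Summing \eqref{eq:score1} over the early phases therefore gives $\E Z\ge\frac a4\cdot\frac q4\Pr(\mathcal E)$. If $\Pr(\mathcal E)\ge1/4$, then $\E Z\ge aq/64$.

Suppose instead that $\Pr(\mathcal E)<1/4$. The number of phases is at most $Da/2$ and has mean at least $Da/4$. The expected number of early phases is thus at least $Da/4-Da/8=Da/8$, and \eqref{eq:score2} gives $\E Z\ge\min\{Daq/64,\,Dd/8\}$. In both cases, the expected number of mistakes is at least $\E Z/2\ge\min\{aq,Dd\}/128$.

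\paragraph{General $\ell$.}
Take $\ell$ disjoint copies of the instance set, and let the target choose one function of the form \eqref{eq:class} on each. The undelayed bounds add, by running one learner per copy. For the lower bound, draw the $\ell$ functions independently and present the copies one after another. The argument above applies to each copy after conditioning on the functions of the earlier copies.\qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
The left inequality follows from Lemma~\ref{lem:basic}. For the right one, apply Theorem~\ref{thm:upper} with $b=\max\{4,\lceil(\ln d)^{1/5}\rceil\}$. Then $b^4=O(\ln d/\ln\ln d)$ and $\ln b\ge\frac15\ln\ln d$.

For tightness we may assume that $d$ is large, since the left inequality covers bounded $d$. By Bertrand's postulate, there is a prime $q$ between $d/(2\ln d)$ and $d/\ln d$. Let $a$ be the smallest even integer that is at least $\ln^2d$, and let $D=\lfloor\ln q/\ln a\rfloor$. Then $D=\Theta(\ln d/\ln\ln d)$ and $D\le\ln d$. The class of Theorem~\ref{thm:lower} with $\ell=1$ satisfies
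\[
M_0+dL\le\Md_0+dL\le Dq+2d\le3d.
\]
On the other hand, $aq\ge\frac12d\ln d\ge\frac12Dd$, so $\Md_d\ge M_d\ge Dd/256$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:price}]
Let $z=(d/k)\ln k$. For the upper bound, combine Lemma~\ref{lem:filmus} with Theorem~\ref{thm:upper} for $b=\max\{4,\lceil z^{1/8}\rceil\}$. It suffices to note that $\ln b=\Omega(\ln(2+z))$ and
\[
b^4k=O\big(k(1+\sqrt z)\big)=O\Big(k+\frac{kz}{\ln(2+z)}\Big),\qquad kz=d\ln k.
\]

For the lower bound, we match each term separately. The class of all functions from $[L]$ to $[k]$ has dimension $L$, so $M_d\ge dL/2$ by Lemma~\ref{lem:basic}. With a uniformly random target and each instance repeated $k$ times, it also has $M_d\ge M_0\ge(k-1)L/2$.

The third term inside the parentheses is at most $4d$ unless $2+z\le k^{1/4}$, so assume this inequality. In particular, $k\ge16$. Choose a prime $q$ with $k/2\le q\le k-1$. Let $a$ be the smallest even integer that is at least $2+z$, so that $a\le(2+z)^2\le\sqrt k\le q$. Then $D=\lfloor\ln q/\ln a\rfloor\ge1$, and
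\[
Dd\ge\frac{d\ln q}{2\ln a}\ge\frac{d\ln k}{8\ln(2+z)},\qquad
aq\ge\frac{zk}2\ge\frac{d\ln k}{8\ln(2+z)}.
\]
Theorem~\ref{thm:lower} with $\ell=\lfloor L/2\rfloor$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}}

If $\gamma=1$, then $T\le B\sqrt{kT}$ and the claim is trivial. Assume $\gamma=B\sqrt{k/T}$. All matrix norms are Frobenius norms. Write $G_t=\nabla S_t(U_t)$, $\sigma_t=\operatorname{softmax}(U_tx_t)_{y_t}$ and $\Lambda=\E\sum_tS_t(U_t)$. Since $1-\sigma_t\le-\ln\sigma_t=(\ln2)S_t(U_t)$, we have
\begin{equation}\label{eq:gap}
\E\sum_t\one\{\hat y_t\ne y_t\}\le(\ln2)\Lambda+\gamma T,\qquad
\|G_t\|^2\le\frac{2(1-\sigma_t)^2}{\ln^22}\le3S_t(U_t).
\end{equation}
Given the past, $\hat G_t$ has mean $G_t$ and second moment at most $(k/\gamma)\|G_t\|^2$.

Let $\tilde U_t=-\eta\sum_{s<t}\hat G_s$. Expanding $\|\tilde U_{t+1}-U\|^2$ and summing over $t$ gives
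\[
\sum_t\langle\hat G_t,\tilde U_t-U\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_t\|\hat G_t\|^2.
\]
Let $P$ be the set of pairs $(s,t)\in[T]^2$ with $s<t\le s+d_s$. Then $U_t-\tilde U_t=\eta\sum_{s:(s,t)\in P}\hat G_s$. By convexity of $S_t$ and \eqref{eq:gap},
\[
\Lambda-\sum_tS_t(U)\le\E\sum_t\langle G_t,U_t-U\rangle
\le\frac{B^2}{2\eta}+\frac{3\eta k}{2\gamma}\Lambda+\eta\sum_{(s,t)\in P}\E\langle G_t,\hat G_s\rangle.
\]

Generate each $\hat y_s$ from $p_s$ using an independent uniform variable $\xi_s$. If $(s,t)\in P$, then by induction none of $U_1,\dots,U_t$ depends on $\xi_s$. Averaging over $\xi_s$ first gives
\[
\E\langle G_t,\hat G_s\rangle=\E\langle G_t,G_s\rangle\le\tfrac12\E\big(\|G_t\|^2+\|G_s\|^2\big).
\]
Each round belongs to at most $2d$ pairs, so the sum over $P$ is at most $3d\Lambda$. Our choice of $\eta$ gives $3\eta(k/(2\gamma)+d)=0.3$, and therefore
\[
(\ln2)\Lambda\le0.7\Lambda\le\sum_tS_t(U)+\frac{5kB^2}{2\gamma}+5dB^2.
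\]
Substituting this and $\gamma=B\sqrt{k/T}$ into \eqref{eq:gap} proves the theorem.\qed

\end{document}
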